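\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\MMD}{\operatorname{MMD}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\imp}{\mathrm{imp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Two-Sample Testing with Data Missing Not at Random:\\ The Cost of Checking Every Imputation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-sample test can be protected against data missing not at random by rejecting only when every imputation would reject. We show that this principle can be polynomially suboptimal, and we find what is achievable without it. We assume that, within each sample, the observations and their missingness patterns are i.i.d.; a pattern may depend on its observation in any way. We construct tests that impute nothing and control the Type I error in finite samples under every such mechanism. For $\beta$-H\"older densities on $[0,1]^d$ with $\beta\ge d/4$, we determine the minimax $L^1$ separation rate up to logarithmic factors. It depends on how many coordinates the incomplete observations lose. We also determine, up to a logarithmic factor, the best rate of tests that check every imputation. It can be polynomially worse when fewer than half of the coordinates are lost. For high-dimensional alternatives with independent coordinates, we find the minimax rate in coordinatewise maximum mean discrepancy up to constants. There are Gaussian shifts, with entries missing completely at random, that our test detects from $O(1)$ observations, while every test that checks all imputations needs at least $d^{1/2-o(1)}$.
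\end{abstract}

\section{Introduction}

A two-sample test asks whether two groups of observations come from the same distribution. Missing values make this question delicate. If the chance that a value is recorded depends on the value itself, two samples from one distribution can look different, and deleting or imputing the incomplete observations can produce a false discovery.

Zeng, Adams and Bodenham \cite{zengwmw,zengmmd} remove this risk by rejecting only if the complete-data test would reject for every imputation. Their multivariate method, MMD-Miss \cite{zengmmd}, applies this principle to the maximum mean discrepancy (MMD) with the Laplacian kernel. In their simulations it typically retains power with up to $5\%$ to $10\%$ of the observations incomplete. How much of the lost power must any valid test lose? Is it better to lose a few coordinates of an observation than all of them? And would the principle of checking every imputation be optimal, given the best statistic and exact bounds?

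We answer these questions in two settings. In both, the observations (rows) and their missingness patterns are i.i.d.\ within each sample, and nothing else is assumed about the mechanisms.

The first setting concerns $\beta$-H\"older densities on $[0,1]^d$ with $\beta\ge d/4$. Suppose that each sample has $n$ rows, that a row loses exactly $m$ coordinates with probability at most $s_m$, and that $s=s_1+\dots+s_d\le1/2$. Theorem~\ref{thm:smooth} shows that, up to logarithmic factors, the smallest $L^1$ distance that a valid test can detect is
\begin{equation}\label{eq:rrow}
r_{\row}=n^{-\frac{2\beta}{4\beta+d}}+s+\max_{1\le m\le d}r_m,\qquad
r_m=\min\Big\{\Big(\frac{s_m^2}{n}\Big)^{\frac{\beta}{4\beta+d}},\ s_m^{\frac{2\beta}{2\beta+m}}+\Big(\frac{s_m}{n}\Big)^{\frac{\beta}{2\beta+d}}\Big\}.
\end{equation}
For tests that check every imputation it is, again up to a logarithmic factor,
\begin{equation}\label{eq:rimp}
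r_{\imp}=n^{-\frac{2\beta}{4\beta+d}}+s+\Big(\frac{s^2}{n}\Big)^{\frac{\beta}{4\beta+d}}.
\end{equation}
These tests therefore pay the same rate for one missing coordinate as for a missing row. The optimal test can pay polynomially less when $m<d/2$.

The second setting is high-dimensional. The coordinates are independent under the alternative, and each is missing with probability at most $s$, so there may be no complete row at all. Theorem~\ref{thm:high} gives the minimax rate $s+n^{-1/2}d^{-1/4}$ for the root mean square of the coordinatewise MMDs. Checking every imputation adds the term $s^{1/2}n^{-1/4}$, up to logarithmic factors.

\paragraph{Why imputation can be avoided.}
The MMD statistic has terms that pair two complete rows, terms that pair two incomplete rows, and mixed terms. Bounding the mixed terms is the main work in \cite{zengmmd}, and it is the reason for using the Laplacian kernel. Under the null hypothesis, however, any imbalance between the complete parts of the two populations is exactly offset by the incomplete parts. The complete-pair terms therefore need only be compared with the incomplete-pair terms. These make up a fraction of order $s^2$ of all pairs, whereas the mixed terms make up a fraction of order $s$. Lemma~\ref{lem:four} turns this observation into a finite-sample guarantee.

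\section{Background}

\paragraph{Related Work.}
Worst-case bounds over missing values belong to the theory of partial identification \cite{manski}. For the MMD they were studied in \cite{zengmmd} and, for mismeasured data, in \cite{nafshi}. Schrab and Kim \cite{schrab} proved that the minimax separation in the MMD of a fixed kernel is $n^{-1/2}+s$ when a fraction $s$ of the rows is corrupted. With no missing data, the rate $n^{-2\beta/(4\beta+d)}$ is classical \cite{ingster,arias}.

The closest rates come from tolerant testing \cite{price,kania}, where the null hypothesis is enlarged to an $L^1$ ball. The last term of \eqref{eq:rimp} corresponds to the interpolation regime found there, and we do not claim its exponent as new. What is new in \eqref{eq:rimp} is that tests which check every imputation must pay this term even when just one coordinate is missing, completely at random. We are not aware of an earlier result of the form \eqref{eq:rrow}.

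Canonne et al.\ \cite{landscape} separated oblivious from adaptive contamination in Gaussian mean testing, and Blanc and Valiant \cite{blanc} bounded how large such separations can be. Our comparison is in the same spirit, but it keeps the alternatives fixed and changes only the requirement on the Type I error. Estimation with data missing not at random is studied in \cite{ma,caramanis}. The term $s$ in Theorem~\ref{thm:high} is the testing counterpart of the error $s\sqrt d$ for mean estimation in \cite{liu}. We credit borrowed techniques where they are used.

\paragraph{Missingness Mechanisms.}
Let $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ be independent rows in $\R^d$. A \emph{mechanism} assigns to each row a random set of missing coordinates. As in \cite{rubin}, it may depend on the whole data set. We call it \emph{row-wise} if the sets are drawn independently, that of $X_i$ from a law $\mu_X(\cdot\mid X_i)$ and that of $Y_i$ from a law $\mu_Y(\cdot\mid Y_i)$. The Markov kernels $\mu_X$ and $\mu_Y$ are arbitrary and unknown, and they may differ. If they do not depend on the row, the data are missing completely at random (MCAR). An \emph{imputation} is a complete data set that agrees with the observed entries.

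\paragraph{Two-Sample Testing.}
Fix $\alpha\in(0,1/4]$. A test $\phi$ maps the observed data to a probability of rejecting the null hypothesis $P=Q$.

\begin{definition}
The class $\Phi_{\row}$ consists of the tests whose Type I error is at most $\alpha$ for every $P=Q$ on $\R^d$ and every row-wise mechanism. The class $\Phi_{\imp}$ consists of the tests that \emph{check every imputation}: there is a complete-data test $\phi_0$, with Type I error at most $\alpha$ for every $P=Q$, such that $\phi(z)\le\phi_0(z^*)$ for every imputation $z^*$ of the observed data $z$.
\end{definition}

The permutation version of MMD-Miss, with a bandwidth fixed in advance, belongs to $\Phi_{\imp}$. So does any version with tighter bounds or another statistic. Taking $\phi_0$ to be the maximum of $\phi$ over all missingness patterns shows that $\Phi_{\imp}$ is exactly the class of tests that are valid under all mechanisms. In particular, $\Phi_{\imp}\subset\Phi_{\row}$.

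Given a family of alternatives and a distance, the \emph{minimax separation} of a class is the infimum of the $\varepsilon$ for which some test in the class has power at least $1-\alpha$ against every alternative at distance at least $\varepsilon$.

\paragraph{Maximum Mean Discrepancy.}
A bounded continuous positive definite kernel can be written as $k(x,y)=\ip{\varphi(x)}{\varphi(y)}$, where $\varphi$ takes values in a separable Hilbert space. Then $\MMD(P,Q)=\|\E\varphi(X_1)-\E\varphi(Y_1)\|$; see \cite{gretton}.

\paragraph{Voting.}
Each of our tests performs $B=\lceil200\log(2/\alpha)\rceil$ \emph{trials} on disjoint sets of rows, and rejects if at least $0.85B$ of them succeed. Suppose the trials are independent. By Hoeffding's inequality, the test rejects with probability at most $\alpha/2$ if each trial succeeds with probability at most $0.8$. It rejects with probability at least $1-\alpha/2$ if each succeeds with probability at least $0.9$.

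\section{Testing Without Imputation}\label{sec:tests}

In the following lemma, $a$ stands for the difference between the two samples that is seen in a block of rows, and $e$ for the difference that is hidden. The primed variables come from a second block. A random vector is symmetric if it has the same law as its negative.

\begin{lemma}\label{lem:four}
Let $(a,e)$ and $(a',e')$ be independent pairs of random elements of a separable Hilbert space. If $a+e$ and $a'+e'$ are symmetric, then
\[
\PP\big(\ip{a}{a'}>\ip{e}{e'}\big)\le\tfrac34 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:four}. No moments are needed, and $e$ may depend on $a$ in any way.

\paragraph{Kernel Test.}
Let $\mathcal S$ be a family of sets of coordinates. For each $S\in\mathcal S$, let $k_S\ge0$ be a bounded continuous positive definite kernel that depends only on the coordinates in $S$. The main examples are a single kernel on $\R^d$, and one univariate kernel per coordinate. For partially observed rows $x,y$, define
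\begin{align*}
k_S^\circ(x,y)&=k_S(x,y)&&\text{if both rows are fully observed on }S,\\
k_S^*(x,y)&=\sup_{x^*,y^*}k_S(x^*,y^*)&&\text{if neither row is fully observed on }S,
\end{align*}
where the supremum is over imputations. Both quantities are zero in all other cases. For the Laplacian kernel, the supremum is the incomplete kernel of \cite{zengmmd}.

A trial uses two disjoint blocks $I,I'$ of $\ell=\lfloor n/(2B)\rfloor$ indices. It succeeds if
\begin{multline}\label{eq:kerneltest}
\sum_{S\in\mathcal S}\sum_{i\in I,\,j\in I'}\big[k_S^\circ(X_i,X_j)+k_S^\circ(Y_i,Y_j)-k_S^\circ(X_i,Y_j)-k_S^\circ(Y_i,X_j)\big]\\
>\sum_{S\in\mathcal S}\sum_{i\in I,\,j\in I'}\big[k_S^*(X_i,X_j)+k_S^*(Y_i,Y_j)\big].
\end{multline}
The left side is an unnormalized cross-MMD statistic \cite{shekhar}, computed from the available cases.

\paragraph{Histogram Test.}
To attain \eqref{eq:rrow}, a test must discount the regions where incomplete rows are common. Divide $[0,1]^d$ into $K=h^{-d}$ cells of side $h$, and extend the outer cells so that they cover $\R^d$. Consider a row whose set of missing coordinates is $U\ne\emptyset$. Its \emph{fibre} is the set of $h^{-|U|}$ cells that agree with its observed coordinates.

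A trial uses four blocks. Each block takes a $\Poi(\nu)$ number of new rows from each sample, where $\nu=n/(8B)$ and all these numbers are independent. If the rows run out, the test does not reject. Let $[x]_\kappa$ denote $x$ clipped to $[-\kappa,\kappa]$, where $\kappa>0$ is a tuning parameter.
\begin{enumerate}
\item In block 1, let $N_m$ count the rows of both samples that miss exactly $m$ coordinates. Put $t_m=1+N_mh^{d-m}$.
\item In block 2, let $R_{b,U}$ count the rows of both samples that have missing set $U$ and whose fibre contains the cell $b$. Put
\[
w_b=\Big(1+\sum_{U\neq\emptyset}R_{b,U}/t_{|U|}\Big)^{-1}.
\]
\item In block 3, let $A_b$ be the number of complete $X$ rows in $b$ minus the number of complete $Y$ rows in $b$. Define $A'_b$ in the same way from block 4.
\end{enumerate}
The trial succeeds if $T>\tau$, where
\begin{equation}\label{eq:histtest}
T=\sum_b[w_bA_b]_\kappa\,A'_b,\qquad \tau=20d\,4^d\sum_{m=1}^d(N_m+1)\min(t_m,\kappa).
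\end{equation}
The weights adapt the flattening device of Diakonikolas and Kane \cite{dk}. Here they flatten the incomplete rows, whose cells are not observed.

\begin{theorem}\label{thm:valid}
For every $n$ and $d$, the kernel test and the histogram test belong to $\Phi_{\row}$. This holds for all fixed choices of the kernels $k_S$ as above, and of $h$ and $\kappa$.
\end{theorem}

The proof is in Appendix~\ref{app:valid}. The kernel test uses $O(|\mathcal S|n^2)$ evaluations of $k_S^\circ$ and $k_S^*$. For fixed $d$ and $\alpha$, the histogram test takes time $O(n+K)$.

\section{Minimax Rates with Missing Data}

\paragraph{Smooth Densities.}
Let $\Sigma(\beta,\Lambda)$ be the following set of probability densities on $[0,1]^d$. All partial derivatives of order $0,\dots,\lceil\beta\rceil-1$ are bounded by $\Lambda$, and those of the highest order are H\"older continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant $\Lambda$.

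An alternative consists of densities $p,q\in\Sigma(\beta,\Lambda)$ and a row-wise mechanism. We require that, in each sample and for each $m$, a row misses exactly $m$ coordinates with probability at most $s_m$. The mechanism need not be smooth. Let $\rho_{\row}$ and $\rho_{\imp}$ be the minimax separations of $\Phi_{\row}$ and $\Phi_{\imp}$ in the distance $\|p-q\|_1$.

\begin{theorem}\label{thm:smooth}
Let $d\ge1$, $\beta\ge d/4$ and $\Lambda>1$. There are positive constants $c,C,n_0$, depending only on $d,\beta,\Lambda,\alpha$, such that for all $n\ge n_0$ and all $s_1,\dots,s_d\ge0$ with $s=\sum_ms_m\le1/2$,
\[
\frac{c\,r_{\row}}{\log^3n}\le\rho_{\row}\le C\,r_{\row},\qquad
\frac{c\,r_{\imp}}{\sqrt{\log n}}\le\rho_{\imp}\le C\,r_{\imp}.
\]
The histogram test attains the upper bound on $\rho_{\row}$. The lower bound on $\rho_{\imp}$ holds even if power is required only under MCAR mechanisms.
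\end{theorem}

The upper bounds are proved in Appendix~\ref{app:upper}, and the lower bounds in Appendix~\ref{app:lower}.

\paragraph{High-Dimensional Samples.}
Now let $d$ be unrestricted. Let $P_j,Q_j$ be the $j$th marginals, use the kernel $e^{-|x-y|}$ on each coordinate, and put
\[
D(P,Q)^2=\frac1d\sum_{j=1}^d\MMD^2(P_j,Q_j).
\]
An alternative consists of product distributions $P,Q$ and a row-wise mechanism under which each coordinate is missing with probability at most $s$ in each sample. Whether a coordinate is missing may depend on the whole row. Let $\delta_{\row}$ and $\delta_{\imp}$ be the minimax separations in $D$. The Type I error must still be controlled for all $P=Q$, including those with dependent coordinates.

\begin{theorem}\label{thm:high}
There are positive constants $c,C,n_0$, depending only on $\alpha$, such that for all $d\ge1$, $n\ge n_0$ and $0\le s\le1/2$,
\begin{gather*}
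c\Big(s+\frac1{n^{1/2}d^{1/4}}\Big)\le\delta_{\row}\le C\Big(s+\frac1{n^{1/2}d^{1/4}}\Big),\\
c\Big(s+\frac1{n^{1/2}d^{1/4}}+\frac{s^{1/2}}{n^{1/4}\log^2(nd)}\Big)\le\delta_{\imp}\le C\Big(s+\frac1{n^{1/2}d^{1/4}}+\frac{s^{1/2}}{n^{1/4}}\Big).
\end{gather*}
The kernel test with one Laplacian kernel per coordinate attains the upper bound on $\delta_{\row}$, without knowledge of $s$.
\end{theorem}

\begin{corollary}\label{cor:gap}
There are constants $C,n_0$, depending only on $\alpha$, with the following property. Let $s=d^{-1/4}$, $P=N(Cs\sigma,I_d)$ and $Q=N(-Cs\sigma,I_d)$, where $\sigma\in\{-1,1\}^d$. Let each entry be missing with probability $s$, independently of everything else.
\begin{enumerate}
\item[(a)] For all large $d$ and every $\sigma$, the kernel test of Theorem~\ref{thm:high} has power at least $1-\alpha$ with $n=n_0$.
\item[(b)] If $n\le d^{1/2-\eta}$ for a fixed $\eta>0$, then the power of any test in $\Phi_{\imp}$, averaged over $\sigma$, is at most $\alpha+o(1)$ as $d\to\infty$.
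\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:high}.

\paragraph{Lower Bounds.}
The bounds for $\Phi_{\imp}$ rest on an explicit random imputation. It completes MCAR data from an alternative so that the resulting data set has almost exactly a null law. In the next lemma, $\mathcal O(z)$ is what remains visible of an incomplete row $z$.

\begin{lemma}\label{lem:hide}
Let $P_0$ be a probability measure on a Euclidean space, and let $\psi$ and $\mathcal O$ be measurable maps with $|\psi|\le1$. Suppose that some $P_0$-preserving involution $\iota$ satisfies $\psi\circ\iota=-\psi$ and $\mathcal O\circ\iota=\mathcal O$. Let $\lambda,L\ge1$, $0<s\le1/2$ and $\varepsilon>0$ satisfy
\begin{equation}\label{eq:hide}
\varepsilon^2\sqrt\lambda\,L\le s/8 .
\end{equation}
Draw a uniform sign $\sigma$, draw $\Poi(\lambda)$ rows from $(1+\sigma\varepsilon\psi)P_0$, and make each row incomplete independently with probability $s$. Then there are finite point processes $\omega_0,\omega_+$ such that:
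\begin{enumerate}
\item[(a)] $(\omega_0,\mathcal O(\omega_+))$ has the joint law of the complete rows and the visible parts of the incomplete rows;
\item[(b)] the law of $\omega_0+\omega_+$ is within $\lambda e^{-L}$, in total variation, of that of a Poisson process with intensity $\lambda P_0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:hide}. Condition \eqref{eq:hide} allows $\varepsilon$ to be much larger than $s$. The imputation density that would cancel the signal is then negative in places. We replace $\sigma$ in this density by its posterior mean, which is small, and impute the rows one at a time. This is a Markovian projection in the spirit of Gy\"ongy \cite{gyongy}, applied to a birth rate that changes sign.

The bound for $\Phi_{\row}$ uses the duality between moment matching and polynomial approximation \cite{lepski,price}. A missingness mechanism can only remove mass, and it leaves a record of the removal in a fibre. We therefore need two parameters per cell: an asymmetry $\theta$, and the removed mass $\gamma$ that pays for it.

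\begin{lemma}\label{lem:prior}
Let $L\ge1$ be an integer, let $0<4L^2\varepsilon\le M$, and put $\mathcal C=\{(\theta,\gamma):|\theta|\le\gamma\le M\}$. There are probability measures $\pi_0$ on $\mathcal C$ and $\pi_1$ on $\mathcal C\cup\{(\pm\varepsilon,0)\}$, with equal moments up to total degree $L$, such that
\[
\pi_1\{(\pm\varepsilon,0)\}\ge\tfrac23,\qquad \int\gamma\,d\pi_i\le\frac{8L^4\varepsilon^2}{M}\quad(i=0,1).
\]
\end{lemma}

The proof is in Appendix~\ref{app:prior}.

\section{Examples}

\paragraph{A transition at half of the coordinates.}
In Theorem~\ref{thm:smooth}, let every incomplete row miss exactly $m$ coordinates, and let $s=n^{-x}$ with $x>0$. Comparing the exponents in \eqref{eq:rrow} and \eqref{eq:rimp} shows that $\rho_{\imp}/\rho_{\row}$ grows polynomially in $n$ if and only if
\[
\frac{2\beta+m}{2(2\beta+d-m)}<x<\frac12 .
\]
This interval is nonempty exactly when $m<d/2$. For univariate data, or when whole rows are missing, the best test that checks every imputation is thus optimal up to logarithmic factors.

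\paragraph{Missing data that leave the rate unchanged.}
In the same setting, and ignoring logarithms, the class $\Phi_{\imp}$ retains the complete-data rate exactly when $x\ge1/2$. The class $\Phi_{\row}$ retains it exactly when
\[
x\ge\min\Big\{\frac12,\ \frac{\max(2\beta+m,\,d)}{4\beta+d}\Big\}.
\]
One experiment in \cite{zengmmd} has $d=10$ and $m=3$. With these values and $\beta=7/2$, the tolerated proportion rises from $n^{-1/2}$ to $n^{-5/12}$.

\paragraph{A common shift in all coordinates.}
If a test is invariant under reflections of coordinates, its power in Corollary~\ref{cor:gap} does not depend on $\sigma$. Part (b) then applies to the single direction $\sigma=(1,\dots,1)$, which is the one simulated in \cite{zengmmd}. This covers the permutation version of MMD-Miss with a fixed bandwidth, even if its bounds are replaced by exact ones.

\section{Conclusion}

Checking every imputation protects against mechanisms that inspect the whole data set before hiding entries. When each row's missingness depends only on that row, the Type I error can be controlled by comparing the complete rows with a bound for the incomplete ones. In the two settings studied here, this comparison attains the minimax rate (up to logarithmic factors in the first), and it can be polynomially better than every test that checks all imputations.

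\paragraph{Limitations.}
The guarantee of Theorem~\ref{thm:valid} is for row-wise mechanisms, and our lower bounds show that some restriction is necessary for the gain. Theorem~\ref{thm:smooth} leaves open the logarithmic factors and the range $\beta<d/4$. Its power bounds use $\beta$, $\Lambda$ and the $s_m$ to choose $h$ and $\kappa$. Theorem~\ref{thm:high} concerns marginal differences between product distributions. Finally, we have not optimized constants or run simulations. The voting rule is wasteful, and we claim no improvement at any particular moderate sample size.

\appendix
\section*{Overview of Appendix}

Appendices~\ref{app:four} and \ref{app:valid} establish control of the Type I error. Appendices~\ref{app:hide} and \ref{app:prior} prove the two lemmas behind the lower bounds. The remaining parts prove the rates. We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to constants depending only on the fixed parameters of the theorem being proved.

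\section{Mathematical Details}

\subsection{Proof of Lemma \ref{lem:four}}\label{app:four}

Draw $V$ from the law of $a+e$. Given $V$, draw $(a_1,e_1)$ from the conditional law of $(a,e)$ given $a+e=V$, and draw $(a_2,e_2)$ from its conditional law given $a+e=-V$. Since $V$ is symmetric, both pairs have the law of $(a,e)$. Moreover, $a_1+a_2=-(e_1+e_2)$.

Independently, construct $(a'_1,e'_1)$ and $(a'_2,e'_2)$ in the same way. Then
\[
\sum_{i,j=1}^2\big(\ip{a_i}{a'_j}-\ip{e_i}{e'_j}\big)=\ip{a_1+a_2}{a'_1+a'_2}-\ip{e_1+e_2}{e'_1+e'_2}=0 .
\]
At least one of the four summands is therefore nonpositive. Each has the law of $\ip{a}{a'}-\ip{e}{e'}$, so this variable is nonpositive with probability at least $1/4$. \qed

\subsection{Proof of Theorem \ref{thm:valid}}\label{app:valid}

Let $P=Q$, and let the mechanism be row-wise. We show that a trial succeeds with probability at most $0.8$.

\paragraph{Kernel test.}
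Let $\varphi_S$ be the feature map of $k_S$. In the direct sum of the feature spaces, the vector with components $\sum_{i\in I}(\varphi_S(X_i)-\varphi_S(Y_i))$ is symmetric. Write it as $a+e$, where the $S$ component of $a$ collects the rows that are fully observed on $S$. Define $a',e'$ from $I'$.

The left side of \eqref{eq:kerneltest} equals $\ip{a}{a'}$. Since $k_S\ge0$, the right side is at least $\ip{e}{e'}$. Lemma~\ref{lem:four} bounds the probability of success by $3/4$.

\paragraph{Histogram test.}
We may suppose that the supply of rows is unlimited, as this can only increase the probability of rejection. The blocks are then independent Poisson processes. We use the fact that
\begin{equation}\label{eq:poi}
\E\frac{\eta}{N+1}\le1\qquad\text{if }N\sim\Poi(\eta).
\end{equation}

Let $E_b$ be the analogue of $A_b$ for the incomplete rows of block 3, placed in their true cells. Define $E'_b$ from block 4. The vectors $A+E$ and $A'+E'$ are symmetric. Condition on blocks 1 and 2, and put
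\[
a_b=[w_bA_b]_\kappa,\qquad e_b=[w_b(A_b+E_b)]_\kappa-a_b,\qquad a'=A',\qquad e'=E'.
\]
Clipping is an odd function, so $a+e$ is symmetric. Lemma~\ref{lem:four} gives
\[
\PP(T>\tau)\le\tfrac34+\PP(\ip{e}{e'}>\tau).
\]

Let $\eta_{b,U}$ be the expected number of rows in a block that lie in $b$ and have missing set $U$. Let $\eta_b=\sum_{U\ne\emptyset}\eta_{b,U}$. We have $|e_b|\le\min(w_b|E_b|,2\kappa)$, $\E|E_b|\le\eta_b$ and $\eta_b\le2^d\max_{U\ne\emptyset}\eta_{b,U}$. Hence
\[
\E\big[|\ip{e}{e'}|\ \big|\ \text{blocks 1, 2}\big]\le\sum_b\min(w_b\eta_b,2\kappa)\,\eta_b\le4^d\sum_b\sum_{U\ne\emptyset}\min(w_b\eta_{b,U},\kappa)\,\eta_{b,U}.
\]
Now $w_b\le t_{|U|}/(1+R_{b,U})$, and $R_{b,U}$ is Poisson with mean at least $\eta_{b,U}$. By \eqref{eq:poi}, $\E[w_b\eta_{b,U}\mid\text{block 1}]\le t_{|U|}$. It follows that
\[
\E\big[|\ip{e}{e'}|\ \big|\ \text{block 1}\big]\le4^d\sum_m(\E N_m)\min(t_m,\kappa).
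\]
Markov's inequality given block 1, followed by \eqref{eq:poi}, yields
\[
\PP(\ip{e}{e'}>\tau)\le\frac1{20d}\sum_m\E\Big[\frac{\E N_m}{N_m+1}\Big]\le\frac1{20}.
\]
The probability of success is thus at most $0.8$. \qed

\subsection{Proof of Lemma \ref{lem:hide}}\label{app:hide}

Condition \eqref{eq:hide} implies $\varepsilon\le1/4$. For $t\in[0,1]$, consider the intensity
\[
\Gamma_{t,\sigma}=\lambda\big\{1-s+ts+(1-t)(1-s)\sigma\varepsilon\psi\big\}P_0=\lambda_t(1+\sigma\varepsilon_t\psi)P_0,
\]
where $\lambda_t\le\lambda$ and $0\le\varepsilon_t\le\varepsilon$. Let $\Pi_t$ be the law of the Poisson process with this intensity, averaged over $\sigma$. Then $\Pi_0$ is the law of the complete rows, and $\Pi_1$ is the Poisson law with intensity $\lambda P_0$.

The intensities for $\sigma=1$ and $\sigma=-1$ have equal mass. The posterior mean of $\sigma$ given a configuration $\omega$ is therefore
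\[
\hat\sigma_t(\omega)=\tanh W_t(\omega),\qquad W_t(\omega)=\sum_{z\in\omega}\operatorname{artanh}(\varepsilon_t\psi(z)).
\]
A Poisson process with finite intensity $\Gamma$ has law $e^{-|\Gamma|}\sum_j\Gamma^{\otimes j}/j!$. Differentiate this series in $t$, and then average over $\sigma$ given $\omega$. For bounded measurable $f$, this gives $\frac{d}{dt}\Pi_tf=\Pi_tG_tf$, where
\[
G_tf(\omega)=\lambda\int\big(f(\omega+\delta_z)-f(\omega)\big)\big\{s-(1-s)\varepsilon\hat\sigma_t(\omega)\psi(z)\big\}\,P_0(dz).
\]

Define $\widetilde G_t$ by replacing $\hat\sigma_t$ with $[\hat\sigma_t]_{s/\varepsilon}$. The factor in braces is then nonnegative, so $\widetilde G_t$ generates a pure birth process. Start it from $\omega_0\sim\Pi_0$, and let $\omega_+$ consist of the points born by time 1.

The involution gives $\E_{P_0}[\psi\mid\mathcal O]=0$. Hence the image of the birth intensity under $\mathcal O$ is $\lambda s\,P_0\circ\mathcal O^{-1}$, whatever the current state. So $\mathcal O(\omega_+)$ is a Poisson process with this intensity, independent of $\omega_0$. In the sampling experiment, the visible parts of the incomplete rows form the same Poisson process for both values of $\sigma$, and they are independent of the complete rows. This proves (a).

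For (b), let $0\le f\le1$. Let $f_t(\omega)$ be the expectation of $f$ at time 1 for the birth process started from $\omega$ at time $t$. The generators are bounded, and $\partial_tf_t=-\widetilde G_tf_t$. Therefore
\[
\big|\Pi_1f-\E f(\omega_0+\omega_+)\big|=\Big|\int_0^1\Pi_t(G_t-\widetilde G_t)f_t\,dt\Big|\le\lambda\varepsilon\sup_t\Pi_t\big(|\hat\sigma_t|>s/\varepsilon\big).
\]
The right side is zero if $\varepsilon\le s$, so suppose that $\varepsilon>s$. Given $\sigma$, the variable $W_t$ is a compound Poisson sum with jumps bounded by $2\varepsilon$ and variance at most $4\lambda\varepsilon^2$. Its summands are odd under $\iota$, so its mean has absolute value at most $2\lambda\varepsilon^2$. By \eqref{eq:hide} and $\varepsilon>s$, this is at most $s/(2\varepsilon)$. Since $|\hat\sigma_t|\le|W_t|$, Bernstein's inequality and \eqref{eq:hide} give
\[
\Pi_t\big(|\hat\sigma_t|>s/\varepsilon\big)\le2\exp\Big(-\frac{s^2}{32\lambda\varepsilon^4+8s\varepsilon^2/3}\Big)\le2e^{-L}.
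\]
As $2\varepsilon\le1$, this proves (b). \qed

\subsection{Proof of Lemma \ref{lem:prior}}\label{app:prior}

Put $u=\gamma+\theta$ and $v=\gamma-\theta$. The square $\{0\le u,v\le M\}$ lies in $\mathcal C$ and contains the origin. Let $\|f\|$ be the supremum norm on this square, and let $f$ be a polynomial of total degree at most $L$.

Since $\partial_\theta=\partial_u-\partial_v$, Markov's inequality for derivatives of polynomials gives $\|\partial_\theta^jf\|\le(4L^2/M)^j\|f\|$. Put $\delta=4L^2\varepsilon/M\le1$. Taylor expansion at the origin yields
\[
\big|\tfrac12f(\varepsilon,0)+\tfrac12f(-\varepsilon,0)-f(0,0)\big|\le(\cosh\delta-1)\|f\|\le\delta^2\|f\|.
\]
By the Hahn--Banach and Riesz theorems, this linear functional of $f$ is represented by a signed measure $\zeta_+-\zeta_-$ on the square with total variation at most $\delta^2$. It vanishes on constants, so $\zeta_+$ and $\zeta_-$ have the same mass $z\le\delta^2/2$. Take
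\[
\pi_0=\frac{\delta_{(0,0)}+\zeta_+}{1+z},\qquad\pi_1=\frac{\frac12\delta_{(\varepsilon,0)}+\frac12\delta_{(-\varepsilon,0)}+\zeta_-}{1+z}.
\]
The moments agree, $1/(1+z)\ge2/3$, and $\int\gamma\,d\pi_i\le Mz\le8L^4\varepsilon^2/M$. \qed

\subsection{Proof of Theorem \ref{thm:smooth}: Upper Bounds}\label{app:upper}

Let $r$ be $r_{\row}$ or $r_{\imp}$, according to the test. Suppose that $\|p-q\|_1\ge Cr$, where $C\ge2$ is a large constant. Implied constants do not depend on $C$. We may assume $r\le1$, since otherwise there is no such alternative. Choose
\[
1/h=\lceil\beta\rceil\,\lceil r^{-1/\beta}\rceil,\qquad\lambda=\nu/K,\qquad\kappa=2+8\sqrt{\Lambda\lambda}.
\]
Since $r\ge n^{-2\beta/(4\beta+d)}$ and $\beta\ge d/4$, we have $\lambda\asymp nr^{d/\beta}\gtrsim1$ and $\kappa\asymp\sqrt\lambda$.

By Chebyshev's inequality, the rows run out with probability at most $4/n$, which is at most $\alpha/2$ for large $n$. It therefore suffices to show that a trial succeeds with probability at least $0.9$ when the supply of rows is unlimited.

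\paragraph{Signal after binning.}
We use an $L^1$ version of a standard approximation argument \cite{ingster,arias}. Group the cells into cubes of side $\lceil\beta\rceil h$. On each cube, $p-q$ is within $O(h^\beta)$ of a Taylor polynomial $f$ of degree less than $\lceil\beta\rceil$.

A univariate polynomial of this degree whose integral vanishes on $\lceil\beta\rceil$ disjoint open intervals has a zero in each, so it is identically zero. By taking tensor products, the map from $f$ to its integrals over the cells of the cube is injective. Equivalence of norms and rescaling then give $\sum_b|\int_bf|\gtrsim\int|f|$ on each cube. Summing over cubes, we obtain
\[
\sum_b\Big|\int_b(p-q)\Big|\ge c_1\|p-q\|_1-c_2h^\beta
\]
for positive constants $c_1,c_2$.

Put $\Delta_b=\E A_b$ and $v_b=\Var A_b\le2\Lambda\lambda$. Dropping the incomplete rows changes $\sum_b|\Delta_b|$ by at most $2\nu s$. Since $h^\beta\le r$ and $s\le r$, for large $C$ we have
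\begin{equation}\label{eq:signal}
G:=\sum_b|\Delta_b|\gtrsim Cnr .
\end{equation}

\paragraph{Comparison of scales.}
Put $\Theta=\min(n\lambda r^2,\,n\sqrt\lambda\,r)$. Substituting $\lambda\asymp nr^{d/\beta}$ and $h\asymp r^{1/\beta}$ gives, for $0\le u\le r$,
\begin{align}
\sqrt{n\lambda}&\lesssim\Theta&&\text{because }r\ge n^{-2\beta/(4\beta+d)},\label{eq:f1}\\
nu\sqrt\lambda&\lesssim\Theta&&\text{if }r\ge(u^2/n)^{\beta/(4\beta+d)},\label{eq:f2}\\
nu\min(\sqrt\lambda,\,1+\lambda uh^{-m})&\lesssim\Theta&&\text{if }r\ge u^{2\beta/(2\beta+m)}+(u/n)^{\beta/(2\beta+d)}.\label{eq:f3}
\end{align}
Indeed, the three conditions give $n\lambda r^4\gtrsim1$, $u\lesssim\sqrt\lambda\,r^2$ and $u/\lambda+u^2h^{-m}\lesssim r^2$, respectively. The comparisons with $n\sqrt\lambda\,r$ follow from $r\ge\max(u,n^{-1/2})$.

\paragraph{The histogram test.}
Let $r=r_{\row}$. Condition on blocks 1 and 2, and put $g_b=[w_bA_b]_\kappa$.

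We first bound the mean of $T$. Suppose that $\Delta_b\ge0$; the other case is symmetric. In law, $A_b=V+N$, where $V$ is a difference of two i.i.d.\ Poisson variables and $N\sim\Poi(\Delta_b)$ is independent of $V$. Chebyshev's inequality gives $\PP(|V|\le\kappa/2)\ge7/8$. Since $\E[w_bV]_\kappa=0$, $w_b\le1$ and clipping is monotone,
\[
\E g_b\ge\tfrac78\,\E\min(w_bN,\kappa/2).
\]
For $y\ge1$, the identity $\E[Nf(N)]=\Delta_b\,\E f(N+1)$ and Jensen's inequality give
\[
\E\min(N,y)\ge\E\frac{Ny}{N+y}\ge\frac{\Delta_by}{\Delta_b+1+y}\ge\frac{\min(\Delta_b,y)}3 .
\]
Taking $y=\kappa/(2w_b)$, we obtain $\E T\ge\frac17\sum_b\min(w_b\Delta_b^2,\kappa|\Delta_b|)$. Split the cells according to which term attains the minimum. One group carries at least half of $G$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:mean}
\E T\gtrsim\min\Big(\frac{G^2}{\sum_bw_b^{-1}},\ \kappa G\Big).
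\end{equation}

Next we bound the variance. The summands of $T$ are independent, and
\[
\Var(g_bA'_b)=v_b\,\E g_b^2+\Delta_b^2\Var g_b .
\]
The first term is at most $\kappa^2v_b$. If $w_b|\Delta_b|<2\kappa$, we use $\Var g_b\le w_b^2v_b$. Otherwise $g_b=\kappa\operatorname{sign}\Delta_b$ except with probability at most $4v_b/\Delta_b^2$, so $\Var g_b\le16\kappa^2v_b/\Delta_b^2$. In both cases the second term is at most $16\kappa^2v_b$. By \eqref{eq:f1},
\[
\Var T\lesssim K\lambda^2\lesssim n\lambda\lesssim\Theta^2 .
\]

It remains to control blocks 1 and 2. Let $R_m$ count the rows of block 2 that miss $m$ coordinates. Each has a fibre of $h^{-m}$ cells, and $t_m\ge(N_m+1)h^{d-m}$. Thus
\[
\sum_bw_b^{-1}=K+\sum_m\frac{R_mh^{-m}}{t_m}\le K\Big(1+\sum_m\frac{R_m}{N_m+1}\Big).
\]
By \eqref{eq:poi}, the right side has mean at most $(d+1)K$. Also $\E N_m\le2\nu s_m$. So, with probability at least $0.98$, we have $\sum_bw_b^{-1}\lesssim K$ and $N_m\lesssim ns_m$ for all $m$.

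On this event, \eqref{eq:signal} and \eqref{eq:mean} give $\E T\gtrsim C\Theta$. Since $r\ge r_m$ for every $m$, the bounds \eqref{eq:f1}--\eqref{eq:f3} give
\[
\tau\lesssim\sqrt\lambda+\sum_mns_m\min(\sqrt\lambda,\,1+\lambda s_mh^{-m})\lesssim\Theta .
\]
For large $C$, Chebyshev's inequality shows that the trial succeeds with probability at least $0.9$.

\paragraph{A test that checks every imputation.}
Let $r=r_{\imp}$. Using only blocks 3 and 4, put
\[
Z=\sum_b\big(|A_b+A'_b|-|A_b-A'_b|\big).
\]
This is a variant of the statistic of \cite{dgkpp}, and we analyze it with the Fourier identity used in \cite{canonnesun}. Let $J$ be the number of incomplete rows in the two blocks. The trial succeeds if $Z>2J$.

Adding one row changes $Z$ by at most 2. Success therefore implies that the complete-data version of $Z$ is positive for every imputation. Under the null hypothesis that version is symmetric, so it is positive with probability at most $1/2$. The resulting voting test thus belongs to $\Phi_{\imp}$.

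The identity $|x|=\frac2\pi\int_0^\infty(1-\cos ux)u^{-2}du$ gives
\[
\E Z=\frac4\pi\sum_b\int_0^\infty\frac{(\E\sin uA_b)^2}{u^2}\,du,\qquad\E\sin uA_b=e^{-v_b(1-\cos u)}\sin(\Delta_b\sin u).
\]
For $u\le1/\max(1,\sqrt{v_b},|\Delta_b|)$, the integrand is at least a constant times $\Delta_b^2$. Hence
\[
\E Z\gtrsim\sum_b\min\Big(\frac{\Delta_b^2}{\sqrt\lambda},|\Delta_b|\Big)\gtrsim\min\Big(\frac{G^2}{K\sqrt\lambda},G\Big)\gtrsim\frac{C\Theta}{\sqrt\lambda}.
\]
On the other hand, $\Var Z\le8\sum_bv_b\lesssim n$ and $\E J\lesssim ns$. By \eqref{eq:f1} and \eqref{eq:f2}, $\sqrt n+ns\lesssim\Theta/\sqrt\lambda$. For large $C$, the inequalities of Chebyshev and Markov show that the trial succeeds with probability at least $0.9$. \qed

\subsection{Proof of Theorem \ref{thm:smooth}: Lower Bounds}\label{app:lower}

It suffices to prove a lower bound for each term separately. Throughout, the $Y$ sample is uniform and fully observed.

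Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^d$, such that $|\psi|\le1$ and $\psi$ is odd under $x_1\mapsto1-x_1$. Let $\psi_b$ be its copy, of the same height, rescaled to the cell $b$. There is a constant $c_0\in(0,1/2]$ with the following property. If $\varepsilon\le c_0$ and $1/h=\lfloor(c_0/\varepsilon)^{1/\beta}\rfloor$, then
\[
p_\sigma=1+\varepsilon\sum_b\sigma_b\psi_b\in\Sigma(\beta,\Lambda)\qquad\text{for all }\sigma\in\{-1,0,1\}^K.
\]
We always choose $h$ in this way, so $K\asymp\varepsilon^{-d/\beta}$. If at least half of the $\sigma_b$ are nonzero, then $\|p_\sigma-1\|_1\gtrsim\varepsilon$.

\paragraph{Step 1: the complete-data term.}
This is Ingster's argument \cite{ingster}. Let nothing be missing, and let $\sigma,\sigma'$ be independent uniform sign vectors. The mixture of the $p_\sigma^{\otimes n}$ has, relative to the uniform law,
\[
1+\chi^2=\E\Big(1+\frac{\varepsilon^2\|\psi\|_2^2}K\sum_b\sigma_b\sigma'_b\Big)^n\le\exp\Big(\frac{n^2\varepsilon^4}{2K}\Big).
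\]
If $\varepsilon$ is a small multiple of $n^{-2\beta/(4\beta+d)}$, the total variation distance is less than $1/2\le1-2\alpha$. No valid test then has power $1-\alpha$ against all the $p_\sigma$.

\paragraph{Step 2: the term $s$.}
Choose $m$ with $s_m\ge s/d$, let $\varepsilon=c_0s_m$, and fix any sign vector $\sigma$. Under $p_\sigma$, hide the first $m$ coordinates of a row with probability $s_m$. Under the uniform density, hide them with probability $1-(1-s_m)p_\sigma(x)$, which lies in $[0,1]$.

In both cases the complete rows have subdensity $(1-s_m)p_\sigma$. The visible parts of the incomplete rows have the constant subdensity $s_m$, because $\psi$ integrates to zero in $x_1$. The observed laws are therefore equal.

Steps 1 and 2 apply to both classes, and their alternatives are MCAR.

\paragraph{Step 3: the last term of $r_{\imp}$.}
Keep the same $m$, and let $\varepsilon=c(s_m^2/n)^{\beta/(4\beta+d)}/\sqrt{\log n}$ with $c$ small. By Step 1 we may assume $\varepsilon\ge n^{-2\beta/(4\beta+d)}$, and then $K\le n$. Put $\lambda=2n/K$ and $L=3\log n$. We have
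\[
\varepsilon^2\sqrt\lambda\,L\lesssim\sqrt n\,\varepsilon^{2+d/(2\beta)}\log n\le c^2s_m,
\]
so \eqref{eq:hide} holds with $s_m$ in place of $s$.

Apply Lemma~\ref{lem:hide} independently in each cell $b$, with the function $\psi_b$. Take $P_0$ uniform on $b$, let $\iota$ reflect the first coordinate within $b$, and let $\mathcal O$ keep the last $d-m$ coordinates. Pool the points and select $n$ of them at random, in random order; if there are too few, use any fixed data set. Hide the first $m$ coordinates of the selected points that come from an $\omega_+$.

Together with the $Y$ sample, this gives observed data $z$ and an imputation $z^*$ of $z$. We have $\PP(\Poi(2n)<n)=o(1)$ and $K\lambda e^{-L}=o(1)$. By part (a) of the lemma, the law of $z$ is within $o(1)$ of that of MCAR data from $p_\sigma$ with uniform random signs. By part (b), the law of $z^*$ is within $o(1)$ of that of two complete uniform samples. For $\phi\in\Phi_{\imp}$, the average power is therefore at most
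\[
\E\phi(z)+o(1)\le\E\phi_0(z^*)+o(1)\le\alpha+o(1).
\]
This completes the lower bound on $\rho_{\imp}$.

\paragraph{Step 4: the terms $r_m$.}
Fix $m$ with $u:=s_m>0$. Let $L=\lceil\log n\rceil$ and $\varepsilon=cr_m/L^3$, with $c$ small. By Steps 1 and 2 we may assume $\varepsilon\ge\max(u,n^{-2\beta/(4\beta+d)})$. Then $\lambda:=n/K\ge1$. Also $K\to\infty$ as $n\to\infty$, uniformly in $u$. Put
\[
M=\frac1{8L}\max\big\{\min(\lambda^{-1/2},uh^{-m}),\ \lambda^{-1}\big\}
=\frac1{8L}\min\big\{\lambda^{-1/2},\ \max(uh^{-m},\lambda^{-1})\big\}.
\]
Let $\xi=0$ if $M=1/(8L\lambda)$, and let $\xi=1$ otherwise.

We have $1/h\gtrsim r_m^{-1/\beta}$. The definition of $r_m$ then gives $u\lambda^{-1/2}\gtrsim r_m^2$ and $\max(u^2h^{-m},u/\lambda)\gtrsim r_m^2$. For small $c$ it follows that
\begin{equation}\label{eq:budget}
8L^4\varepsilon^2/M\le u/100 .
\end{equation}
Since $\varepsilon\ge u$, this also gives $4L^2\varepsilon\le M$. Let $\pi_0,\pi_1$ be the measures of Lemma~\ref{lem:prior}. Under prior $i$, draw the pairs $(\theta_b,\gamma_b)$ independently from $\pi_i$.

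\emph{The observed law.} Only the first $m$ coordinates will be hidden. Let $\bar\gamma(x)$ be the average of $\gamma_b$ over the $h^{-m}$ cells of the corresponding fibre through $x$. It depends only on the last $d-m$ coordinates. Give the complete rows the subdensity $f$, and the visible parts of the incomplete rows the subdensity $g$, where
\[
f=1-\frac u2+\sum_b(\theta_b\psi_b-\gamma_b\one_b)+\xi\bar\gamma,\qquad g=\frac u2+(1-\xi)\bar\gamma .
\]
When $m=d$, the number $g$ is the probability of a missing row. For all parameter values, $f\ge1/2$, $g>0$ and $\int f+\int g=1$, so these define a probability law. When $\xi=1$, the mass removed from a cell is offset along its fibre, and $g$ reveals nothing about the parameters.

\emph{Realization by a mechanism.} Call $b$ a signal cell if $(\theta_b,\gamma_b)=(\pm\varepsilon,0)$, and let $p=1+\sum_{b\text{ signal}}\theta_b\psi_b$. Under prior 0, $p=1$. Under prior 1, at least half of the cells are signal cells with probability $1-o(1)$.

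Since $|\theta_b|\le\gamma_b$ in all other cells, $p-f\ge u/2-\xi\bar\gamma$. Integrating $p-f$ over the first $m$ coordinates gives $g$. Suppose that
\begin{equation}\label{eq:good}
\xi\sup_x\bar\gamma(x)\le\frac u2\qquad\text{and}\qquad\frac{1-\xi}K\sum_b\gamma_b\le\frac u2 .
\end{equation}
Then our law arises from $p$ by hiding the first $m$ coordinates with probability $1-f(x)/p(x)$. This is a row-wise mechanism, and a row is incomplete with probability $\int g\le u$.

By \eqref{eq:budget}, $\E\gamma_b\le u/100$ under both priors. If $\xi=0$, then \eqref{eq:good} fails with probability at most $1/50$. If $\xi=1$, then $M\le uh^{-m}/(8L)$. As $\gamma_b\in[0,M]$, we have $\E e^{\gamma_b/M}\le e^{u/(50M)}$. The average over a given fibre therefore exceeds $u/2$ with probability at most $\exp(-0.48\,uh^{-m}/M)\le e^{-3L}$. There are at most $n$ fibres. In either case, \eqref{eq:good} fails with probability at most $1/50$ for large $n$.

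\emph{Distance between the mixtures.} Change the prior one cell at a time. Fix a cell $b$, with fibre $F$, and condition on the parameters of all other cells. Let $\mu_\vartheta$ be the observed law of one row when $(\theta_b,\gamma_b)=\vartheta=(\theta,\gamma)$. Use $\mu_*=\mu_{(0,M)}$ as a reference law. The function $H_\vartheta=d\mu_\vartheta/d\mu_*-1$ is affine in $\vartheta$.

On complete rows, the two subdensities differ by
\[
\theta\psi_b+(M-\gamma)(\one_b-\xi h^m\one_F),
\]
which has $L^2$ norm at most $2M/\sqrt K$. On incomplete rows they agree if $\xi=1$. If $\xi=0$, they differ by at most $Mh^m$, on a set of volume $h^{d-m}$ where the reference subdensity is at least $Mh^m$. Hence
\[
n\|H_\vartheta\|^2_{L^2(\mu_*)}\le8\lambda M^2+(1-\xi)\lambda M\le1 .
\]
Put $\pi=\pi_1-\pi_0$. By the Cauchy--Schwarz inequality,
\[
\Big\|\int\mu_\vartheta^{\otimes n}\,\pi(d\vartheta)\Big\|_1^2\le\iint\big(1+\ip{H_\vartheta}{H_{\vartheta'}}\big)^n\,\pi(d\vartheta)\,\pi(d\vartheta')\le4\sum_{j>L}\frac1{j!}.
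\]
In the last step we expanded the $n$th power. The terms of order $j\le L$ are polynomials of degree at most $L$ in $\vartheta$, so they integrate to zero.

Summing over the $K\le n$ cells, the two mixtures are within $n\sqrt{2/(L+1)!}=o(1)$ in total variation. A test in $\Phi_{\row}$ rejects with probability at most $\alpha+1/50$ under mixture 0. Suppose it had power $1-\alpha$ against all alternatives with $\|p-q\|_1\ge\varepsilon\|\psi\|_1/2$. It would then reject with probability at least $1-\alpha-1/50-o(1)$ under mixture 1, which is impossible for large $n$. Thus $\rho_{\row}\gtrsim r_m/\log^3n$. \qed

\subsection{Proof of Theorem \ref{thm:high} and Corollary \ref{cor:gap}}\label{app:high}

\paragraph{Upper bound on $\delta_{\row}$.}
Take the vectors $a,e$ of Appendix~\ref{app:valid}, with one component per coordinate, and divide them by $\ell\asymp n$. Write $a+e=\theta+\xi$, where $\theta$ is the mean. Then $\|\theta\|^2=dD^2$, with $D=D(P,Q)$. The components $\xi_j$ are independent and centred, with $\E\|\xi_j\|^2\le2/\ell$. Hence
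\begin{equation}\label{eq:noise}
\E\ip{\xi}{v}^2\le\frac2\ell\,\E\|v\|^2\qquad\text{for every $v$ independent of $\xi$.}
\end{equation}
Let $M_j$ be the number of missing entries of coordinate $j$ in the block, counted over both samples and divided by $\ell$. Then
\[
\|e_j\|\le M_j,\qquad\E M_j\le2s,\qquad\E M_j^2\le4s^2+2s/\ell .
\]
With primes for the second block,
\[
\ip{a}{a'}-\|\theta\|^2=\ip{\theta}{\xi+\xi'}+\ip{\xi}{\xi'}-\ip{\theta}{e+e'}-\ip{\xi}{e'}-\ip{e}{\xi'}+\ip{e}{e'}.
\]
By \eqref{eq:noise} and the independence of the blocks, the expected absolute values of these six terms are at most constants times
\[
D\sqrt{d/\ell},\quad\sqrt d/\ell,\quad sdD,\quad s\sqrt{d/\ell}+\sqrt d/\ell,\quad s\sqrt{d/\ell}+\sqrt d/\ell,\quad s^2d .
\]
The right side of \eqref{eq:kerneltest}, divided by $\ell^2$, is at most $\sum_jM_jM'_j$. This has mean at most $4s^2d$.

If $D\ge C(s+n^{-1/2}d^{-1/4})$, all these quantities are $O(dD^2/C)$. For large $C$, Markov's inequality shows that a trial succeeds with probability at least $0.9$.

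\paragraph{Upper bound on $\delta_{\imp}$.}
Let a trial succeed if
\[
\ip{a}{a'}>\sum_j\big(M_j\|a'_j\|+M'_j\|a_j\|+M_jM'_j\big).
\]
This implies $\ip{a+e}{a'+e'}>0$ for every imputation. Under the null hypothesis that inner product is symmetric, so the voting test belongs to $\Phi_{\imp}$.

Under the alternative, $\E\|a_j\|\le\|\theta_j\|+\sqrt{2/\ell}+2s$. The right side therefore has mean $O(sdD+sd/\sqrt\ell+s^2d)$. This is $O(dD^2/C)$ if, in addition, $D\ge Cs^{1/2}n^{-1/4}$. We conclude as before.

\paragraph{Lower bounds for both classes.}
Let $Q$ be uniform on $\{-1,1\}^d$ and fully observed. Let $P_\sigma$ be the product law on $\{-1,1\}^d$ with means $\varepsilon\sigma_j$. Then $D(P_\sigma,Q)\ge\varepsilon/2$.

With no missing data and uniform random signs, the mixture satisfies
\[
1+\chi^2\le\cosh(n\varepsilon^2)^d\le\exp(dn^2\varepsilon^4/2).
\]
This gives the term $n^{-1/2}d^{-1/4}$.

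For the term $s$, take $\varepsilon=s$ and $\sigma=(1,\dots,1)$. Under $P_\sigma$, hide each entry independently with probability $s$. Under $P=Q$, hide each entry $x$ independently with probability $1-(1-s)(1+sx)$. The observed laws are equal.

\paragraph{The additional term for $\Phi_{\imp}$.}
Let $s>0$, $nd\ge2$, $L=3\log(nd)$ and $\lambda=16nL$. Suppose that
\begin{equation}\label{eq:shift}
0<\mu\le\frac{c\,s^{1/2}}{n^{1/4}\log^2(nd)},
\end{equation}
with $c$ small, so that $\mu\le1$. Put $P_0=\frac12N(\mu,1)+\frac12N(-\mu,1)$. Then $N(\pm\mu,1)=(1\pm\tanh(\mu x))P_0$. Let
\[
\varepsilon=3\mu\sqrt L,\qquad\psi(x)=\varepsilon^{-1}\tanh(\mu x)\,\one\{|x|\le3\sqrt L\}.
\]
We have $|\psi|\le1$, and $(1\pm\varepsilon\psi)P_0$ is within $2e^{-2L}$ of $N(\pm\mu,1)$ in total variation. Condition \eqref{eq:hide} holds because $\varepsilon^2\sqrt\lambda\,L=36\mu^2\sqrt n\,L^{5/2}$.

Apply Lemma~\ref{lem:hide} independently to each coordinate, with $\iota(x)=-x$ and $\mathcal O$ constant. In each coordinate, select $2n$ points at random and in random order; this fails with probability at most $e^{-L}$. Give the first $n$ to the $X$ sample, and the negatives of the others to the $Y$ sample. Hide the entries that come from $\omega_+$. This gives observed data $z$ and an imputation $z^*$.

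Up to a total variation error $O(ndLe^{-L})$, two statements hold. First, $z$ consists of samples from $N(\mu\sigma,I_d)$ and $N(-\mu\sigma,I_d)$, with uniform random signs $\sigma$ and with each entry missing independently with probability $s$. Second, $z^*$ consists of two complete samples from $P_0^{\otimes d}$. Since $\phi(z)\le\phi_0(z^*)$, every $\phi\in\Phi_{\imp}$ has average power at most
\begin{equation}\label{eq:power}
\alpha+O\big((nd)^{-2}\log(nd)\big).
\end{equation}
Finally, the Fourier representation of the Laplacian kernel gives, for $\mu\le1$,
\begin{equation}\label{eq:gaussmmd}
D^2=\int_\R\frac{4\sin^2(\mu t)\,e^{-t^2}}{\pi(1+t^2)}\,dt\gtrsim\mu^2 .
\end{equation}
Taking equality in \eqref{eq:shift} completes the proof of Theorem~\ref{thm:high}.

\paragraph{The corollary.}
Let $s=d^{-1/4}$ and $\mu=Cs$. For large $C$, and then all large $d$, part (a) follows from \eqref{eq:gaussmmd} and the upper bound on $\delta_{\row}$. If $n\le d^{1/2-\eta}$, then $s^{1/2}n^{-1/4}\ge sd^{\eta/4}$. So \eqref{eq:shift} holds for large $d$, and \eqref{eq:power} gives part (b). \qed

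\end{document}
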